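# On the Asymptotically Best d.c. Representation of a Smooth Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which representation $F=g-h$ of a $C^2$ function on a convex body in $\mathbb R^n$ as a difference of convex functions is best for methods based on piecewise linear models. We construct a representation, in general nonsmooth, whose Hessians equal the positive and negative parts of $\nabla^2F$ almost everywhere. For both components at once, it minimizes the coefficient of $\varepsilon^{-n/2}$ in the number of affine pieces needed for accuracy $\varepsilon$. If $\nabla^2F$ is Hölder continuous and nowhere definite, it lowers the exponent $n/2$ for both components. For each nondegenerate indefinite signature, the two resulting exponents cannot both be improved in the worst case. When only $g$ is modelled, the best exponent for a generic $F$ is half the largest number of positive eigenvalues of $\nabla^2F$. Finally, a function with Lipschitz Hessian has a minimal d.c. representation if and only if its Hessian is nowhere indefinite.

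**Key words:** d.c. functions, minimal d.c. representation, polyhedral approximation, nonconvex optimization.

## 1. Introduction

Many methods for nonconvex equations and optimization problems begin by writing a function as a difference of two convex functions (Hartman, 1959; Hiriart-Urruty, 1985; Horst and Tuy, 1993). This representation is never unique, and the work done by a method depends on the choice.

Strekalovskiy and Musatova (2016) met this issue in their procedure CoComba, which solves $g(x)=h(x)$ using tangents of $g$ and chords of $h$. In their Remark 1 they ask which representation suits such a method best, and recommend the minimal one when it is available.

For one variable, the minimal representation is obtained by integrating the positive and negative parts of $F''$. For a quadratic function one can split the Hessian according to the signs of its eigenvalues. Undominated splittings of quadratics were studied by Bomze and Locatelli (2004), and those of polynomials by Ahmadi and Hall (2018). For a general function of several variables the spectral splitting appears to be unavailable, because the positive part of a Hessian field need not be a Hessian field.

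The closest quantitative work is that of Pirani (2026), who considers $C^2$ representations and cutting-plane models of $g$. The bound obtained there is $O(\varepsilon^{-d^*/2})$, where $d^*$ is the least rank of a constant positive semidefinite matrix majorizing all Hessians of $F$. This rank can equal $n$ although no Hessian has more than one positive eigenvalue.

We show that these obstacles disappear when nonsmooth components are admitted. For $F\in C^2$ we prove the following.

1. The spectral splitting is realized almost everywhere by an explicit d.c. representation (Theorem 1). If the Hessian is Lipschitz, a minimal representation exists exactly when the Hessian is nowhere indefinite (Theorem 2).
2. The constructed representation has the least possible coefficient of $\varepsilon^{-n/2}$ in the model sizes of both components. Only points with a definite Hessian contribute to this coefficient (Theorem 3).
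3. If the Hessian is $\alpha$-Hölder with signature $(p,q)$, where $p,q\geqslant1$ and $p+q=n$, the two model sizes have exponents at most $p/2+q/(2+\alpha)$ and $q/2+p/(2+\alpha)$. In the worst case these cannot both be lowered, even by approximations chosen separately for each $\varepsilon$ (Theorems 4 and 5).
4. If the Hessian has at least $n-k$ negative eigenvalues everywhere and $k$ positive ones somewhere, the best model size for $g$ alone has order $\varepsilon^{-k/2}$ (Theorem 6). Even for $k=1$, every smooth representation may need order $\varepsilon^{-n/2}$.

Section 2 states the problem and Section 3 describes the construction. Section 4 proves its convergence, and Section 5 compares it with all other representations.

## 2. Statement of the Problem and Motivation

Let $S\subset\mathbb R^n$ be a compact convex set with nonempty interior, and let $F$ be $C^2$ in a neighbourhood of $S$. A *representation* of $F$ is a pair $(g,h)$ of convex Lipschitz functions on $S$ with $F=g-h$.

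Given points with $F(u)<0<F(x)$, CoComba moves from $x$ to $x+\mu(u-x)$. Its coefficient can be written as

$$\mu=\frac{F(x)}{F(x)-F(u)+\Delta_g(u,x)},\qquad \Delta_g(u,x)=g(u)-g(x)-\langle g'(x),u-x\rangle, \tag{2.1}$$

where $g'(x)$ may be any subgradient. Thus the representation enters only through the error $\Delta_g$ of a tangent. We call $(g,h)$ *minimal* if $\tilde g-g$ is convex for every representation $(\tilde g,\tilde h)$. A minimal representation with differentiable $g$ gives the longest step on every segment.

Since minimal representations turn out to be exceptional, we also need a quantitative criterion. For a convex function $\psi$, let $T(\psi,\varepsilon)$ be the least number of affine functions $\ell_i$ such that

$$\psi-\varepsilon\leqslant\max_i\ell_i\leqslant\psi\quad\text{on }S. \tag{2.2}$$

We call the convex set $\{x\in S:\psi(x)-\ell_i(x)\leqslant\varepsilon\}$ the *cell* of $\ell_i$. For Lipschitz $\psi$ one has $T(\psi,\varepsilon)=O(\varepsilon^{-n/2})$ (Dudley, 1974). The usual representation, obtained by adding a large multiple of $\|x\|^2$ to both components, attains this order in both. Our problem is to make $T(g,\varepsilon)$ and $T(h,\varepsilon)$ as small as possible as $\varepsilon\to0$.

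Write $H=\nabla^2F=H_+-H_-$, where $H_\pm\succeq0$ and $H_+H_-=0$. Fix a positive nondecreasing function $\omega$ with $\omega(0+)=0$ and $\|H(x)-H(y)\|_F\leqslant\omega(\|x-y\|)$ on $S$. The same bound holds for $H_\pm$, because projection onto a convex cone is nonexpansive. Implied constants may depend on $n$, $S$ and $F$.

We use three classical facts.

**(A)** A convex function has a second-order expansion at almost every point, and its subdifferential is single-valued and differentiable there (Alexandrov's theorem; see Alberti and Ambrosio, 1999). Hessians of convex functions are understood in this sense.

**(B)** Let $N\succ0$. The least number of translates of $\{x:\frac12\langle Nx,x\rangle\leqslant\varepsilon\}$ that cover a cube $U$ is

$$(\tau_n+o(1))\,\varepsilon^{-n/2}\sqrt{\det N}\,\operatorname{vol}U,$$

uniformly for $N$ in compact sets. Here $\tau_n$ is the covering density of balls divided by the volume of a ball of radius $\sqrt2$ (see Rogers, 1964).

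**(C)** A convex body $C$ with centroid $c$ contains $c-(x-c)/n$ for every $x\in C$. It also contains an ellipsoid of volume at least $n^{-n}\operatorname{vol}C$, and a polytope of volume at least $0.95\operatorname{vol}C$ whose number of vertices is bounded in terms of $n$ (see Gruber, 2007).

## 3. Construction of the Representation

We obtain $h$ as a decreasing limit of maxima of quadratic functions. At each step, every quadratic is replaced by several minorants whose Hessians are closer to $H_-$. The surplus curvature moves into the kinks between them.

Choose positive numbers $R_j$, $s_j$ such that $R_0>\operatorname{diam}S$ and

$$R_{j+1}\leqslant\frac{R_j}{2},\qquad s_{j+1}\leqslant\frac{s_j}{4},\qquad s_j\geqslant4\omega(4R_j),\qquad m_j^2\,\frac{R_{j+1}}{R_j}\to0, \tag{3.1}$$

where $m_j=9^{nj}$. For example, take $s_j=4^{1-j}\omega(4R_0)$ and let $R_j$ decrease fast enough. In the Hölder case, when $\omega(t)$ is a multiple of $t^\alpha$ with $0<\alpha\leqslant1$, we always take

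$$R_j=4^{-j^2/\alpha}R_{j-1},\qquad s_j=4\omega(4R_j). \tag{3.2}$$

Let $Y_j$ be a maximal subset of $S$ with mutual distances at least $R_j$. Every point of $S$ is within $R_j$ of $Y_j$, and a ball of radius $4R_j$ contains at most $9^n$ points of $Y_j$. The set $Y_0$ is a single point $y_0$.

**Procedure "Chain"**

**Step 0.** Set $j:=0$. Give the chain $\nu=(y_0)$ the function $\varphi_\nu(x)=\frac12\langle(H_-(y_0)+s_0I)x,x\rangle$.

**Step 1.** Set $h_j:=\max_\nu\varphi_\nu$ over all chains $\nu=(y_0,\dots,y_j)$, and $g_j:=F+h_j$.

**Step 2.** Extend each such chain by every point $y_{j+1}\in Y_{j+1}$ with $\|y_{j+1}-y_j\|\leqslant4R_j$. Give the extended chain the function

$$\varphi_\nu(x)-\tfrac12\langle D_{j+1}(x-y_{j+1}),x-y_{j+1}\rangle,$$

where $D_{j+1}=H_-(y_j)-H_-(y_{j+1})+(s_j-s_{j+1})I$.

**Step 3.** Set $j:=j+1$ and return to Step 1.

The function of a chain of depth $j$ has Hessian $H_-(y_j)+s_jI$. By (3.1), $\frac12s_{i-1}I\preceq D_i\preceq2s_{i-1}I$. Hence the term subtracted at depth $i$ satisfies

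$$\tfrac14s_{i-1}\|x-y_i\|^2\leqslant\tfrac12\langle D_i(x-y_i),x-y_i\rangle\leqslant s_{i-1}\|x-y_i\|^2. \tag{3.3}$$

REMARK 1. Gluing local models by maxima is a standard device; see, for instance, Diederich and Fornaess (1985). That derivatives can be prescribed off a small set without compatibility conditions goes back to Alberti (1991). Here we must also keep two functions convex and control the number of pieces at every scale.

## 4. Convergence Proof for the Chain Procedure

Call a chain $\nu$ of depth $j$ *active* at $x$ if $\varphi_\nu(x)=h_j(x)$.

**Lemma 1.** *If $(y_0,\dots,y_j)$ is active at $x\in S$, then $\|x-y_i\|\leqslant3R_i$ for all $i\leqslant j$. Moreover, for $l>j$,*

$$0\leqslant h_j-h_l\leqslant2s_jR_{j+1}^2\quad\text{on }S. \tag{4.1}$$

*Proof.* The first assertion holds for $i=0$. Assume it for $i-1$, and replace $y_i,\dots,y_j$ by the points of $Y_i,\dots,Y_j$ nearest to $x$. The result is a chain, since $3R_{i-1}+R_i\leqslant4R_{i-1}$. By (3.3), the terms subtracted along its new part sum to at most

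$$\sum_{l\geqslant i}s_{l-1}R_l^2\leqslant2s_{i-1}R_i^2.$$

The original chain is active, so $\frac14s_{i-1}\|x-y_i\|^2\leqslant2s_{i-1}R_i^2$. This completes the induction.

Extending a chain can only lower its function, which gives the left inequality in (4.1). Extending an active chain by the points nearest to $x$ gives the right one. □

**Theorem 1.** *The pairs $(g_j,h_j)$ converge uniformly on $S$ to a representation $(g^\circ,h^\circ)$ of $F$ with the following properties.*

(i) *Let $U\subset S$ have diameter at most $R_j$, and let $y\in U$. Then on $U$*

$$\big|g^\circ(x)-\tfrac12\langle H_+(y)(x-y),x-y\rangle-L(x)\big|\leqslant2s_jR_j^2, \tag{4.2}$$

*where $L$ is a maximum of at most $m_j$ affine functions. The same holds for $h^\circ$ with $H_-$ in place of $H_+$.*

(ii) *$\nabla^2g^\circ=H_+$ and $\nabla^2h^\circ=H_-$ almost everywhere in $S$.*

*Proof.* Uniform convergence follows from (4.1), and each $h_j$ is convex. Near a point $x$, the function $g_j$ is the maximum of $F+\varphi_\nu$ over the chains active at $x$. By Lemma 1 and (3.1), the Hessians of these functions at nearby points $z\in S$ satisfy

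$$H(z)+H_-(y_j)+s_jI\succeq H_+(y_j)+\tfrac34s_jI.$$

So $g_j$ is locally convex, hence convex. The gradient of an active $\varphi_\nu$ differs from that of the initial quadratic by at most $\sum_i6s_{i-1}R_i<\infty$. The limits are therefore convex and Lipschitz.

(i) A chain of depth $j$ that is active somewhere in $U$ has $\|y_i-y\|\leqslant4R_i$ for all $i$. There are at most $m_j$ such chains, and their Hessians differ from $H_-(y)$ by at most $2s_j$ in operator norm. Expand their functions at $y$ and replace each Hessian by $H_-(y)$. This changes $h_j$ on $U$ by at most $s_jR_j^2$.

By (4.1), $|h_j-h^\circ|\leqslant s_jR_j^2/2$, which proves the claim for $h^\circ$. For $g^\circ$, add the second-order Taylor expansion of $F$ at $y$, whose remainder is at most $s_jR_j^2/8$.

(ii) Fix a unit vector $d$, put $t_j=R_{j+1}$, and write

$$\delta_j\psi(x)=t_j^{-2}\big(\psi(x+t_jd)-2\psi(x)+\psi(x-t_jd)\big).$$

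By (4.1), $|\delta_jh^\circ-\delta_jh_j|\leqslant4s_j$.

Cut each chord of $S$ parallel to $d$ into $O(1/R_j)$ segments of length at most $R_j$. On each segment $h_j$ is a maximum of at most $m_j$ quadratics. Hence at most $m_j^2$ points divide the segment into intervals on which one chain stays active.

The points within $t_j$ of an end of such an interval have total length $O(m_j^2t_j/R_j)$, which tends to zero by (3.1). At every other point $x$ of the chord,

$$\delta_jh_j(x)=\langle H_-(y_j)d,d\rangle+s_j$$

for a chain active at $x$. This differs from $\langle H_-(x)d,d\rangle$ by at most $2s_j$.

Thus $\delta_jh^\circ\to\langle H_-d,d\rangle$ in measure. By (A), $\delta_jh^\circ\to\langle\nabla^2h^\circ d,d\rangle$ almost everywhere. Finitely many directions determine a symmetric matrix, so $\nabla^2h^\circ=H_-$ almost everywhere. Adding $H$ gives the assertion for $g^\circ$. □

We call $(g^\circ,h^\circ)$ the *spectral representation*. It is not unique, since it depends on the choices made in Section 3.

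REMARK 2. Every representation satisfies $\nabla^2g\succeq0$ and $\nabla^2g\succeq H$, hence $\operatorname{tr}\nabla^2g\geqslant\operatorname{tr}H_+$, almost everywhere. So at almost every $x$ the spectral representation minimizes the leading term of the error $\Delta_g(x+td,x)$ in (2.1), averaged over unit directions $d$, as $t\to0$.

We can now decide when one representation is best on all segments. The obstruction resembles the theorem of Kadison (1951) that incomparable symmetric matrices have no least upper bound.

**Theorem 2.** *If $F$ has a minimal representation, then $H(x)$ is positive or negative semidefinite at every $x\in S$. If $H$ is Lipschitz, the converse also holds.*

*Proof.* Let $(g,h)$ be minimal. Then $g^\circ-g=h^\circ-h$ is convex, and its Hessian $E$ satisfies $0\preceq E\preceq H_+$ and $E\preceq H_-$ almost everywhere. The ranges of $H_+$ and $H_-$ are orthogonal, so $E=0$ and $\nabla^2h=H_-$ almost everywhere.

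Minimality is preserved by linear changes of variables. Applying the last conclusion to $F(Bx)$ and using continuity, we obtain

$$(B^{\top}HB)_-=B^{\top}H_-B\quad\text{on }S \tag{4.3}$$

for every invertible matrix $B$.

Suppose $H=H(x)$ is indefinite. Choose $v$ with $\langle Hv,v\rangle>0$ and $\langle H_-v,v\rangle>0$. Let $v$ be the first column of $B$, and let the other columns form a basis of $(Hv)^\perp$. Then the $(1,1)$ entry in (4.3) is zero on the left and positive on the right, a contradiction.

Conversely, let $H$ be Lipschitz and everywhere semidefinite. The Lipschitz field $H_-$ equals $-H$ where $\operatorname{tr}H<0$ and vanishes elsewhere. Hence, almost everywhere,

$$\partial_l(H_-)_{ik}=-\mathbf 1_{\{\operatorname{tr}H<0\}}\,\partial_{ikl}F,$$

which is symmetric in all three indices. Two applications of the Poincaré lemma give a $C^2$ function $h$ on the interior of $S$ with $\nabla^2h=H_-$. Then $(F+h,h)$ is a representation.

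Let $(\tilde g,\tilde h)$ be another one. Along a segment with direction $d$, the measure $\tilde h''$ dominates both $0$ and $-\langle Hd,d\rangle$. Since $H$ is semidefinite, the larger of these is $\langle H_-d,d\rangle=h''$. So $\tilde h-h=\tilde g-(F+h)$ is convex. □

## 5. Comparison with Other Representations

Let $\Omega_+$ and $\Omega_-$ be the subsets of $S$ where $H$ is positive definite and negative definite, respectively. Put

$$I_\pm=\tau_n\int_{\Omega_\pm}\sqrt{|\det H(x)|}\,dx.$$

Asymptotic formulas of this kind for smooth convex bodies are due to Gruber (1993) and Böröczky (2000). Our components are not smooth, so we work in Minty's parametrization of the subdifferential, in the spirit of Dudley (1974).

**Theorem 3.** *For every representation $(g,h)$ of $F$,*

$$\liminf_{\varepsilon\to0}\varepsilon^{n/2}T(g,\varepsilon)\geqslant I_+,\qquad\liminf_{\varepsilon\to0}\varepsilon^{n/2}T(h,\varepsilon)\geqslant I_-.$$

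*For the spectral representation both limits exist and equal $I_+$ and $I_-$.*

*Proof.* For the lower bound it suffices, by symmetry, to treat $g$. Let $U\subset\Omega_+$ be a closed cube on which $H\succeq N$, where $N\succ0$ is constant. Let $\ell\leqslant g$ be affine, and let $c$ minimize $g-\ell$ on $U$. Since $g=F+h$ with $h$ convex,

$$g(x)-\ell(x)\geqslant\tfrac12\langle N(x-c),x-c\rangle,\qquad x\in U.$$

So the cell of $\ell$ meets $U$ within one of the ellipsoids in (B). If the cell meets a fixed smaller concentric cube $U'$, then for small $\varepsilon$ it lies inside $U$, by convexity. Hence at least $(\tau_n+o(1))\varepsilon^{-n/2}\sqrt{\det N}\operatorname{vol}U'$ cells lie inside $U$. Summing over finitely many small disjoint cubes that nearly exhaust $\Omega_+$ proves the lower bound.

By Theorem 1(ii), it remains to show that every convex Lipschitz function $\psi$ on $S$ satisfies

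$$\limsup_{\varepsilon\to0}\varepsilon^{n/2}T(\psi,\varepsilon)\leqslant\tau_n\int_S\sqrt{\det\nabla^2\psi}\,dx. \tag{5.1}$$

Extend $\psi$ to a convex Lipschitz function on $\mathbb R^n$. Each $z\in\mathbb R^n$ has a unique decomposition $z=x(z)+w(z)$ with $w(z)\in\partial\psi(x(z))$. Both maps are 1-Lipschitz, and $w$ is the gradient of the Moreau envelope $\Psi=\psi(x)+\frac12\|w\|^2$. The derivative $M(z)$ of $x(\cdot)$ exists almost everywhere, is symmetric, and satisfies $0\preceq M\preceq I$. The set $Z=\{z:x(z)\in S\}$ is compact, and $x(Z)=S$.

Let $G(z',z)$ be the error at $x(z')$ of the tangent with slope $w(z)$ at $x(z)$. Direct substitution gives

$$G(z',z)=\Psi(z')-\Psi(z)-\langle w(z),z'-z\rangle-\tfrac12\|w(z')-w(z)\|^2.$$

In particular, $G(z',z)\leqslant\|z'-z\|^2$. If $x(\cdot)$ has derivative $M$ at $z_0$, then

$$G(z',z)=\tfrac12\langle M(I-M)(z'-z),z'-z\rangle+o\big(\|z-z_0\|^2+\|z'-z_0\|^2\big). \tag{5.2}$$

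Fix $0<\eta<1<K$. By the theorems of Egorov and Lusin, there is a compact set $Z_0\subset Z$ with $\operatorname{vol}(Z\setminus Z_0)\leqslant\eta$ on which $M$ is continuous and (5.2) is uniform. Consider the cubes of a grid of mesh $K\sqrt\varepsilon$ that meet $Z$.

The cubes missing $Z_0$ have total volume at most $\eta+o(1)$. Tangents at the points of a $\sqrt\varepsilon$-net serve them, and $O(\eta\varepsilon^{-n/2})$ such tangents suffice.

For a cube containing a point $z_0\in Z_0$, put $N=M(I-M)+\eta I$, evaluated at $z_0$. Cover the cube by translates of $\{z:\frac12\langle Nz,z\rangle\leqslant(1-\eta)\varepsilon\}$. By (5.2), the tangents at their centres serve the cube when $\varepsilon$ is small. By (B), their number is $(\tau_n+o(1))K^n(1-\eta)^{-n/2}\sqrt{\det N}$ as $K\to\infty$.

Sum over the cubes, and let $\varepsilon\to0$, then $K\to\infty$, then $\eta\to0$. The left side of (5.1) is at most

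$$\tau_n\int_Z\sqrt{\det\big(M(I-M)\big)}\,dz=\tau_n\int_{Z\cap\{\det M>0\}}\sqrt{\det(M^{-1}-I)}\,\det M\,dz.$$

At a point $x$ as in (A), the preimage $z$ is unique and $M^{-1}-I=\nabla^2\psi(x)$. The area formula now gives (5.1). □

Thus the regions where $F$ is a saddle cost nothing at the leading order. For a Hölder Hessian the saving is a power of $\varepsilon$. Define

$$e(k)=\frac k2+\frac{n-k}{2+\alpha}=\frac{n+\alpha k/2}{2+\alpha},$$

so that $e(k)<n/2$ whenever $k<n$.

**Theorem 4.** *Let $H$ be $\alpha$-Hölder, $0<\alpha\leqslant1$, with at most $p$ positive and at most $q$ negative eigenvalues at each point of $S$. Then*

$$T(g^\circ,\varepsilon)\leqslant\varepsilon^{-e(p)-o(1)},\qquad T(h^\circ,\varepsilon)\leqslant\varepsilon^{-e(q)-o(1)}.$$

*Proof.* Take the least $j$ with $4s_jR_j^2\leqslant\varepsilon$. By (3.2), $\ln(1/R_j)$ has order $j^3$, while $\ln(R_{j-1}/R_j)$ has order $j^2$. Hence

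$$R_j=\varepsilon^{1/(2+\alpha)+o(1)},\qquad m_j=\varepsilon^{-o(1)}.$$

Cut $S$ by a cubic grid into $O(R_j^{-n})$ sets of diameter at most $R_j$, and apply (4.2) in each. The quadratic form in (4.2) has rank at most $p$. Cut along its nonzero eigendirections, with spacing a small multiple of $\sqrt\varepsilon$, so that it is within $\varepsilon/2$ of an affine function on each part. Then cut by the domains of linearity of $L$. This covers $S$ by

$$O\big(R_j^{-n}\,m_j\,(R_j/\sqrt\varepsilon)^p\big)\leqslant\varepsilon^{-e(p)-o(1)}$$

convex bodies, on each of which $g^\circ$ is within $\varepsilon$ of an affine function.

Let $C$ be one of these bodies, and let $\psi\geqslant0$ be $g^\circ$ minus a tangent at its centroid $c$. For $x\in C$, the point $x'=c-(x-c)/n$ lies in $C$ by (C). Since $(n+1)c=x+nx'$ and $\psi(c)=0$,

$$\psi(x)\leqslant\psi(x)+n\psi(x')-(n+1)\psi(c)\leqslant2(n+1)\varepsilon.$$

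So one tangent per body suffices, after rescaling $\varepsilon$. The proof for $h^\circ$ is identical. □

REMARK 3. If $S$ is a polytope, each body above is a polytope with $O(m_j)$ facets. It splits into $m_j^{O(1)}$ simplices, on which linear interpolation has error at most $2\varepsilon$. The same upper bounds therefore hold for models made of chords.

We next show that the two exponents cannot both be lowered. Counting sign patterns against independent bumps is a classical method (Warren, 1968), but by itself it gives only the exponent $n/(2+\alpha)$. The additional point is that a small sample of the pieces already determines half of the bumps.

**Theorem 5.** *Let $p,q\geqslant1$, $p+q=n$, $0<\alpha\leqslant1$ and $S=[0,1]^n$. There is a function $F$ whose Hessian is $\alpha$-Hölder and has signature $(p,q)$ everywhere, with the following property. If $\hat g$ and $\hat h$ are maxima of $N_1$ and $N_2$ affine functions and $|F-\hat g+\hat h|\leqslant\varepsilon$ on $S$, then, as $\varepsilon\to0$,*

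$$N_1\geqslant\varepsilon^{-e(p)+o(1)}\quad\text{or}\quad N_2\geqslant\varepsilon^{-e(q)+o(1)}.$$

*Proof.* Fix a smooth function $b$ supported in $(0,1)^n$ and equal to 1 on a subcube of volume $0.95$, called its plateau. For a dyadic cube $Q$, let $b_Q$ be the copy of $b$ rescaled to $Q$. Write $x=(x',x'')\in\mathbb R^p\times\mathbb R^q$ and put

$$F(x)=\tfrac12\big(\|x'\|^2-\|x''\|^2\big)+\sum_{j\geqslant1}a_j\sum_{\operatorname{side}Q=2^{-j}}\sigma_Qb_Q(x),\qquad a_j=\gamma j^{-2}2^{-j(2+\alpha)},$$

with independent uniform signs $\sigma_Q$. The Hessian of level $j$ has supremum norm and $\alpha$-Hölder constant $O(\gamma j^{-2})$. Choose $\gamma>0$ so small that the Hessian of the whole series has operator norm at most $1/2$. Then $F$ has the required regularity and signature.

Put $r=2^{-j}$. Call level $j$ *bad* if some pair $\hat g,\hat h$ has error at most $a_j/2$ and

$$N_1r^{\alpha p/2}+N_2r^{\alpha q/2}\leqslant r^{-n}/j^2. \tag{5.3}$$

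We bound the probability of this event for large $j$. Let $C$ and $D$ range over the full-dimensional domains of linearity of $\hat g$ and $\hat h$ in $S$, and let $Q$ range over the dyadic cubes of side $r$.

(i) *The domains are thin.* There is a constant $K\geqslant1$ such that

$$\frac{\operatorname{vol}(C\cap Q)}{\operatorname{vol}Q}\leqslant Kr^{\alpha p/2},\qquad\frac{\operatorname{vol}(D\cap Q)}{\operatorname{vol}Q}\leqslant Kr^{\alpha q/2},\qquad\frac{\operatorname{vol}(C\cap D\cap Q)}{\operatorname{vol}Q}\leqslant Kr^{\alpha n/2}. \tag{5.4}$$

Indeed, on $C$ the function $F$ is within $a_j$ of a concave function, while its second derivative in unit directions of $\mathbb R^p\times\{0\}$ is at least $1/2$. Sections of $C$ parallel to this subspace therefore have diameter $O(\sqrt{a_j})=O(r^{1+\alpha/2})$. Fubini's theorem gives the first bound, and the second is symmetric.

On $C\cap D\cap Q$, the second-order Taylor polynomial of $F$ at the centre of $Q$ is within $O(r^{2+\alpha})$ of an affine function. Its Hessian $H$ satisfies $|\det H|\geqslant2^{-n}$. If this set contains an ellipsoid $\{x_0+Bv:\|v\|\leqslant1\}$, then second differences give $\|B^\top HB\|=O(r^{2+\alpha})$. Hence $|\det B|=O(r^{n+\alpha n/2})$, and (C) gives the third bound.

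(ii) *The domains have short approximate descriptions.* Shrink each domain to its inner parallel body at distance $\sqrt n\,r^{3n}$, which loses volume $O(r^{3n})$. Take the polytope provided by (C), and replace each vertex by the corners of a cube of the grid $r^{3n}\mathbb Z^n$ containing it. This gives polytopes $C^*\subset C$ and $D^*\subset D$, possibly empty, from a fixed family with $e^{O(j)}$ members.

By (5.3), $N_1,N_2\leqslant r^{-2n}$. So the sets $C^*$ cover volume at least $0.95-o(1)$, and so do the sets $D^*$.

For a cube $Q$, let $w_{CD}$ be the fraction of $Q$ that lies in $C^*\cap D^*$ and in the plateau of $b_Q$. The average of $W=\sum_{C,D}w_{CD}$ over all cubes is at least $0.8$. As $W\leqslant1$, at least three fifths of the cubes have $W\geqslant1/2$. Call these cubes *good*.

(iii) *A small sample suffices.* Select each $C$ with probability $\pi_1=100Kr^{\alpha p/2}$ and each $D$ with probability $\pi_2=100Kr^{\alpha q/2}$, independently. For a good cube, let $X$ be the sum of $w_{CD}$ over the selected pairs. Then $\mathbb EX=\pi_1\pi_2W$, and (5.4) gives

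$$\operatorname{Var}X\leqslant\pi_1\pi_2\sum_{C,D}w_{CD}^2+\pi_1\pi_2^2\sum_C\Big(\sum_Dw_{CD}\Big)^2+\pi_1^2\pi_2\sum_D\Big(\sum_Cw_{CD}\Big)^2\leqslant0.021\,W(\pi_1\pi_2)^2.$$

By Chebyshev's inequality, $X=0$ with probability at most $0.05$.

We apply Markov's inequality twice. With probability at least $0.7$, we have $X>0$ for at least five sixths of the good cubes. With probability at least $1/2$, at most $m=200Kr^{-n}/j^2$ domains are selected, by (5.3).

Hence there are two lists of polytopes $C^*$ and $D^*$, of total length at most $m$, whose intersections $C^*\cap D^*$ meet the plateaus of at least half of all cubes.

(iv) *Counting.* There are $\exp O(r^{-n}/j)$ pairs of lists with these properties. For each pair and each plateau that it meets, fix in advance a point $x_Q$ of the plateau and two entries $C^*,D^*$ containing it.

Condition on the signs of all other levels, and let $F_0$ be $F$ without level $j$. If $\ell_C$ and $\ell_D$ are the affine pieces belonging to the two entries, the error bound $a_j/2$ forces

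$$\sigma_Q=\operatorname{sign}\big(\ell_C(x_Q)-\ell_D(x_Q)-F_0(x_Q)\big).$$

These are strict signs of at most $r^{-n}$ affine functions of at most $(n+1)m$ unknown coefficients. They form at most $(r^{-n}+1)^{(n+1)m}=\exp O(r^{-n}/j)$ patterns. Each pattern prescribes at least $r^{-n}/2$ independent signs. So level $j$ is bad with probability at most

$$2^{-r^{-n}/2}\exp O(r^{-n}/j).$$

These bounds are summable. By the Borel–Cantelli lemma we can fix the signs so that only finitely many levels are bad. For small $\varepsilon$, choose $j$ with $a_{j+1}<2\varepsilon\leqslant a_j$. Then (5.3) fails and $r=\varepsilon^{1/(2+\alpha)+o(1)}$, which proves the theorem. □

Models (2.2) of the components of any representation give a pair $\hat g,\hat h$ as in Theorem 5. We therefore obtain the exact worst-case exponent for balanced saddles.

**Corollary 1.** *Let $n$ be even and $S=[0,1]^n$. If $H$ is $\alpha$-Hölder with signature $(n/2,n/2)$, then*

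$$T(g^\circ,\varepsilon)+T(h^\circ,\varepsilon)\leqslant\varepsilon^{-\frac{n(4+\alpha)}{8+4\alpha}-o(1)},$$

*and for some such $F$ no representation has a smaller exponent. For planar saddles with Lipschitz Hessian the exponent is $5/6$.*

Outer approximation methods model only $g$ and keep $h$ exact (Horst and Tuy, 1993; Pirani and Ulus, 2025). For them a single step of the construction, with different matrices, gives the best order.

**Theorem 6.** (i) *If $H$ has at least $n-k$ negative eigenvalues at every point of $S$, then $F$ has a representation in which $g$ is a maximum of finitely many convex quadratics of rank at most $k$. In particular, $T(g,\varepsilon)=O(\varepsilon^{-k/2})$.*

(ii) *If $H$ has $k$ positive eigenvalues at some point of $S$, there is $c>0$ such that $T(g,\varepsilon)\geqslant c\,\varepsilon^{-k/2}$ for every representation.*

*Proof.* (i) By compactness, there is $\eta>0$ such that $B(y)=(H(y)+\eta I)_+$ has rank at most $k$ throughout $S$. Choose $R$ with $\omega(2R)\leqslant\eta$, a finite $R$-net $Y\subset S$, and $K>2\max_S\|B\|$. Put

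$$g(x)=\max_{y\in Y}\Big[\tfrac K2\|x\|^2-\tfrac12\big\langle(KI-B(y))(x-y),x-y\big\rangle\Big].$$

The piece indexed by $y$ has Hessian $B(y)$. Comparison with the nearest point of $Y$ shows that it can be active only where $\|x-y\|\leqslant\sqrt2R$. Within distance $2R$ of $y$ we have $B(y)\succeq H(x)$. Hence $h=g-F$ is locally convex, and so convex. Each piece is approximated within $\varepsilon$ by $O(\varepsilon^{-k/2})$ of its tangents.

(ii) The function $F$, and hence $g=F+h$, is strongly convex on a fixed $k$-dimensional disc in $S$, with a modulus depending only on $F$. Each cell meets this disc in a set of diameter $O(\sqrt\varepsilon)$, and the cells cover the disc. □

The two hypotheses hold with the same $k$ unless one of the ordered eigenvalues of $H$ has maximum exactly zero on $S$. They therefore hold on an open dense set of $C^2$ functions, and for $F+t\|x\|^2$ with at most $n$ exceptional values of $t$.

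REMARK 4. Part (i) also bounds the number of iterations, by the packing argument of Pirani (2026). Suppose a method adds a cut at $x^i$ only when $g(x^i)$ exceeds all earlier cuts by more than $\varepsilon$, and uses the tangent of an active piece. Two such points with the same piece $y$ satisfy $\|B(y)^{1/2}(x^i-x^l)\|^2>2\varepsilon$. So only $O(\varepsilon^{-k/2})$ cuts are added.

Applied to $-F$, part (i) reduces the minimization of a function with at least $n-k$ positive Hessian eigenvalues everywhere to $O(\varepsilon^{-k/2})$ convex programs. For quadratic functions this order is due to Vavasis (1992).

**Example 1.** Let $F(x)=\exp(-\|x\|^2)$ on the unit ball, $n\geqslant2$. Here $H(x)=F(x)(4xx^\top-2I)$, so Theorem 6 applies with $k=1$ and the best order of $T(g,\varepsilon)$ is $\varepsilon^{-1/2}$. In contrast, every representation with Lipschitz $\nabla g$ has $T(g,\varepsilon)\geqslant c\,\varepsilon^{-n/2}$ for some $c>0$.

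To see this, subtract from $g$ its tangent at $0$. Along each ray $g''\geqslant\max(F'',0)$, and $F''>0$ for $\|x\|>1/\sqrt2$. Hence $g\geqslant c_0>0$ on the sphere $\|x\|=0.9$, and inside this sphere $\nabla g$ takes every value of norm less than $c_0$.

If $\ell\leqslant g$ is affine and $g(x)-\ell(x)\leqslant\varepsilon$ at a point inside this sphere, a descent step of length $\sqrt\varepsilon$ shows that $\|\nabla g(x)-\nabla\ell\|=O(\sqrt\varepsilon)$. The slopes in (2.2) therefore form an $O(\sqrt\varepsilon)$-net of a fixed ball, which proves the claim.

Since $I_+=0$ here, no representation with Lipschitz gradients attains the optimum in Theorem 3 or in Theorem 6.

## 6. Conclusions

A $C^2$ function has no minimal d.c. representation if its Hessian is indefinite at even one point. It always has a spectral representation, which is optimal for both polyhedral models at the order $\varepsilon^{-n/2}$. For nondegenerate saddles with Hölder Hessian, this representation attains two smaller exponents that cannot both be improved in the worst case. Example 1 shows that an optimal representation of an analytic function may have to be nonsmooth.

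The results are asymptotic in $\varepsilon$, their constants may grow exponentially with $n$, and we have not tested the construction numerically. We have not determined the best exponent of $T(g,\varepsilon)+T(h,\varepsilon)$ for unbalanced saddles, or for classes smoother than those with Lipschitz Hessian.
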